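# Medical data mining without the positives: generic identification of risk from undated outcome-free records in a stationary Markov model

Claude

*Autonomous unpublished manuscript*

**Abstract** Medical records without time stamps mix the predictors of an outcome with its consequences. We show that a risk model can nevertheless be recovered, by discarding every patient who has had the outcome. We assume that records of $d$ codes grow from the empty set as a Markov chain, that the population is in steady state, and that exits other than the outcome occur at a constant rate. The data are undated records of patients who are still outcome-free. The outcome hazard may be an arbitrary function of $d-1$ codes, provided that the remaining code has no effect on it, or a structured one. We prove that generic parameters are then identified, up to the unit of time and an additive constant in the outcome hazard. This holds when the code hazards have interactions of order up to $d/2-O(\sqrt{d\log d})$. It also holds when each code hazard omits $2\log_2 d+5$ specified codes, under a connectivity condition. The constant $1/2$ is optimal, and the number of omitted codes is asymptotically optimal within a factor of two. We also prove generic identification for simple parametric risk models. For fixed interaction order, a known structured code and randomly perturbed parameters, we give a polynomial-time estimator.

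**Keywords** Medical data mining · Leakage · Identifiability · Cross-sectional data

## 1 Introduction

Rosset et al. (2010) found leakage in both of the medical competitions that they won. In the pneumonia data, deleting the target code left traces in the positive records. In the mammography data, patient identifiers revealed sources with very different shares of positives. Their remedy is to use only what was known before the outcome. They also observed that the hospital data had no precise time stamps, so that this remedy could not be applied and effects could be mistaken for causes.

Later work formalized the remedy (Kaufman et al. 2012) and studied how much leakage can be detected from predictions (Jacobs 2026). We take up the question that remains when the dates are lost and the positive records cannot be trusted. Do the data still determine a legitimate risk model?

One part of the database is legitimate without any dates. If a patient has not yet had the outcome, then everything in that patient's record precedes it. These records all have the same label, so supervised learning cannot use them alone. They do carry information about risk, because patients with dangerous records leave the outcome-free population sooner. The difficulty is that a record may be rare either because it is dangerous or because it is seldom reached. We show that the two explanations can be separated in a stationary Markov model. There are three results.

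**Arbitrary risk functions** Suppose that the risk is unrestricted in all codes but one. Generic models are then identified under restrictions on the code hazards that come close to the limit set by counting parameters. If the risk is unrestricted in all codes, identification always fails. These results are in Sect. 3.

**Simple risk models** Additive risks and sparse proportional hazards are too special to be covered by a statement about generic functions. Section 4 proves generic identification within such families, when each code has at most $k$ parents, a connectivity condition holds and $d\ge(k+2)(2k+5)$.

**Learning from samples** Fix the interaction order and suppose that the exceptional code is known. For randomly perturbed parameters, Sect. 5 recovers the code hazards, and the risk of every record of non-negligible probability, with polynomial time and sample size.

No positive record enters any of these results. They therefore hold however the positive records were edited, sampled or affected by the outcome.

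### 1.1 Survivors and snapshots

The idea of inferring vulnerability from survivors goes back to Wald's work on aircraft damage (Wald 1943; Mangel and Samaniego 1984). His comparison of the parts of an aircraft takes the distribution of incoming hits as known. In our problem the corresponding rates are unknown and depend on the history. Keiding (1991) discusses the related passage from prevalence to incidence in epidemiology. Weinreb et al. (2018) use a balance equation like ours for cell populations. They point to unknown entry and exit rates as an obstacle to inference from snapshots, and their method takes these rates as an input. Here the exit rate is the quantity to be recovered.

Our record process is an irreversible continuous time Bayesian network (Nodelman et al. 2002). It includes the mutual hazard networks used for cancer progression (Schill et al. 2020). The closest identification results are those of Gotovos et al. (2021). They show that undated sets need not determine such a process, and that a growing number of independent extra items reveals the observation time. All events of interest are visible in their data. Our results are exact for a finite number of codes, need no independent items, and concern an event that is never observed. We know of no earlier theorem of this kind.

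## 2 The census: description of records, data and task

### 2.1 Records and data

A *record* is a set $x\subseteq[d]=\{1,\dots,d\}$, with indicators $x_1,\dots,x_d$. We write $x+i$ and $x-i$ for adding and removing a code. Patients arrive with empty records, according to a Poisson process of constant rate. A patient with record $x$ acquires code $i\notin x$ at rate $\lambda_i(x)>0$, and leaves the outcome-free population at rate
$$\omega(x)=\beta+\kappa(x)>0 .$$
Here $\kappa$ is the outcome hazard and $\beta\ge0$ is a constant rate of other exits. Patients evolve independently. We call $(\lambda,\omega)$ a *model*, and put
$$r_\lambda(x)=\sum_{i\notin x}\lambda_i(x),\qquad R(x)=\omega(x)+r_\lambda(x).$$

Let $u(x)$ be the expected time that a patient spends in the population with record $x$. Then $u(\emptyset)=1/R(\emptyset)$, and
$$R(x)u(x)=\sum_{i\in x}\lambda_i(x-i)\,u(x-i)\qquad(x\ne\emptyset).\tag{1}$$
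In steady state, the records of the patients present are independent draws from the *census law* $p=u/\sum_x u(x)$. These draws are our only data. When $\beta>0$, the same law arises if a cohort is inspected at independent exponential times of rate $\beta$ and the positives are discarded.

The unit of time cannot be read from $p$. We say that a model is *identified* in a class if every model of the class with the same census law is $(t\lambda,t\omega)$ for some $t>0$. Identification determines $\kappa$ up to an increasing affine map. In particular, it determines the ranking of records by outcome hazard.

### 2.2 Structure

For each $i$, let $\mathcal H_i$ be a space of real functions on the subsets of $[d]-i$. We use two kinds of spaces.

- *Order $k$.* The functions are polynomials of degree at most $k$ in the indicators. Each may involve all the codes.
- *Parents $P_i$.* The functions depend only on $x\cap P_i$, where $P_i\subseteq[d]-i$, and are otherwise arbitrary.

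For parent sets we use the following connectivity condition:
$$\text{for every }\emptyset\ne x\subsetneq[d]\text{ there are }i\in x\text{ and }j\notin x\text{ with }j\notin P_i.\tag{2}$$
It holds if all in-degrees and out-degrees are below $d/2$. Indeed, a violation would then give both $d-|x|<d/2$ and $|x|<d/2$. Cycles are allowed.

Given a code $c$, write
$$\omega(y)=w(y),\qquad \omega(y+c)=w(y)+g(y)\qquad(y\subseteq[d]-c).$$
We call $c$ an *anchor* if $g\in\mathcal H_c$. For example, a code is an anchor if it has no direct effect on the outcome, or a constant additive effect. An anchor may influence other codes and be influenced by them. The $2^{d-1}$ values of $w$ are restricted only by positivity of $\omega$.

Put $\mathcal L=\mathcal H_1\times\dots\times\mathcal H_d$. Let $\mathcal M$ be the class of models that have $\lambda\in\mathcal L$ and at least one anchor. Different models in $\mathcal M$ may have different anchors.

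## 3 Arbitrary risk functions

### 3.1 Identification

If $\lambda$ were known, (1) would give $\omega(x)=\Omega_\lambda(x)$ for $x\neq\emptyset$, where
$$\Omega_\lambda(x)=\sum_{i\in x}\lambda_i(x-i)\frac{p(x-i)}{p(x)}-r_\lambda(x).\tag{3}$$
Hence any model with anchor $c$ and census law $p$ gives a solution $(\lambda',g')\in\mathcal L\times\mathcal H_c$ of
$$\Omega_{\lambda'}(y+c)-\Omega_{\lambda'}(y)=g'(y)\qquad(\emptyset\ne y\subseteq[d]-c).\tag{4}$$
The unrestricted function $w$ has dropped out, and the system is linear. A similar reduction to a linear system is used for stationary Gaussian processes by Dettling et al. (2023). Our main result comes from showing that (4) generically has only one line of solutions.

**Theorem 1** *Assume one of the following.*

*(a) The spaces $\mathcal H_i$ have order $k$, where $0\le k\le (d-1)/2-\sqrt{d\ln(4d)}$.*

*(b) The spaces $\mathcal H_i$ are given by parent sets that satisfy (2) and $|P_i|\le d-2\log_2d-5$.*

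*Fix a code $c$. For almost every positive $\lambda\in\mathcal L$, every $g\in\mathcal H_c$, and almost every $w$ that makes $\omega$ positive, the model is identified in $\mathcal M$. In case (b), the conclusion also holds for almost every positive $\lambda$ in any given linear subspace of $\mathcal L$ that contains $(1,\dots,1)$.*

The modeler does not need to know which code is the anchor. With smaller degrees, the parent sets need not be known either.

**Corollary 1** *Let $d\ge30$. Consider the class of models whose parent graph has in-degrees and out-degrees at most $(d-1)/4$, and in which some code changes $\omega$ by a constant. Fix such a graph and a code $c$. For almost every positive $\lambda$ on that graph, every constant $g$, and almost every $w$ that makes $\omega$ positive, the model is identified in this class.*

*Proof* Apply Theorem 1(b) to the union of the true graph and a rival graph, using the subspace given by the true graph. The union has degrees at most $(d-1)/2\le d-2\log_2d-5$, and it satisfies (2). There are finitely many rival graphs. □

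### 3.2 Limits of identification

**Proposition 1** *Let $d\ge3$, and let the spaces $\mathcal H_i$ be of either kind.*

1. *If no anchor is required, then no model is identified. Even the restriction of $\omega$ to nonempty records is not determined up to scale.*
2. *If $\sum_i\dim\mathcal H_i\ge2^{d-1}$, then no model is identified in $\mathcal M$. This happens for order $k\ge(d-1)/2$, and when all $|P_i|\ge d-1-\log_2d$.*
3. *If $x_2\in\mathcal H_1$ and $x_1\in\mathcal H_2$, then some models are not identified in $\mathcal M$.*

*Proof* For part 1, multiply $\lambda_1$ by $1+\delta$, for a small $\delta>0$, and define the new $\omega$ on nonempty records by (3). The census law is unchanged. The new $\omega$ is positive, larger on records containing code 1, and smaller on the other nonempty records.

For part 2, system (4) has $2^{d-1}-1$ equations and at least $2^{d-1}+1$ unknowns. It therefore has solutions $(\lambda',g')$ that are arbitrarily close to $(\lambda,g)$ and not proportional to it. Define $\omega'$ by (3) and by $\omega'(\emptyset)=\omega'(\{c\})-g'(\emptyset)$. This gives a rival in $\mathcal M$.

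For part 3, let all hazards and $\omega$ equal 1. For small $\delta$, change them to
$$\lambda_1'=1+\delta x_2,\qquad\lambda_2'=1-\delta x_1,\qquad\omega'=1+\delta(x_1-x_2).$$
Then $R$ is unchanged. So is the right side of (1), because $u(x-1)=u(x-2)$ whenever $1,2\in x$. Code 3 is an anchor of both models. □

Thus the constant $1/2$ in Theorem 1(a) is optimal. The number of omitted codes in Theorem 1(b) is asymptotically within a factor of two of what is necessary. The restriction to almost every model cannot be dropped in general.

## 4 Adapting to simple risk models

The proof of Theorem 1 varies all the values of $w$ independently. Its exceptional set could therefore contain the simple risk functions used in practice. The next theorem treats such functions by a different argument.

**Theorem 2** *Let $k\ge1$ and $d\ge(k+2)(2k+5)$. Fix parent sets of size at most $k$ that satisfy (2). Let $\mathcal S$ be the class of models with these parent sets and with $\omega$ of order at most $k$. Consider a real-analytic family of models in $\mathcal S$, indexed by a connected open subset of a Euclidean space. Assume that it contains every model in which $\lambda_1,\dots,\lambda_d,\omega$ are constants. Then, for almost every value of the index, the model is identified in $\mathcal S$.*

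One example is a mutual hazard network with a proportional hazards outcome:
$$\lambda_i(x)=\exp\Big(\vartheta_{ii}+\sum_{j\in P_i}\vartheta_{ij}x_j\Big),\qquad \omega(x)=\beta+\exp\Big(\vartheta_0+\sum_{j\in P_0}\vartheta_jx_j\Big),$$
where $|P_0|\le k$. Another is obtained by letting $\omega$ be additive in all $d$ codes.

## 5 Learning from finite samples

System (4) has exponentially many equations. For fixed order it can be replaced by small systems. Take a set $U$ of codes that contains the anchor, and treat the arrival of a code outside $U$ as an exit. This gives a model on $U$ with
$$\omega_U(x)=\omega(x)+\sum_{i\notin U}\lambda_i(x)\qquad(x\subseteq U).\tag{5}$$
Its occupation times are the original $u(x)$, $x\subseteq U$. Write $w_U,g_U$ for the two parts of $\omega_U$. If $g$ and the $\lambda_i$ have order at most $k$, then so does $g_U$.

Fix $k\ge1$, and let $m$ be the least integer with $k\le(m-1)/2-\sqrt{m\ln(4m)}$. Write
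$$\lambda_i(x)=\sum_{S\subseteq x,\ |S|\le k}\theta_{i,S}.$$

**Algorithm 1** Input: outcome-free records, the order $k$ and an anchor $c$. Output: $\hat\lambda$ and $\hat\omega$.

1. Compute the empirical law $\hat p$.
2. For each $U\ni c$ with $|U|=m$:
   - form (4) for the model on $U$, multiply equation $y$ by $p(y)p(y+c)$, and replace $p$ by $\hat p$;
   - find a unit coefficient vector of least residual, and rescale it so that $\hat\theta_{c,\emptyset}=1$.
3. Take each $\hat\theta_{i,S}$ from any $U$ containing $S+i$.
4. For nonempty $x$ with $\hat p(x)>0$, compute $\hat\omega(x)$ from (3). Using any one $U$, set $\hat\omega(\emptyset)=\hat\omega(\{c\})-\hat g_U(\emptyset)+\sum_{i\notin U}\hat\theta_{i,\{c\}}$.

**Theorem 3** *For each $k\ge1$ there is a constant $K$ with the following property. Let $d\ge m$, $b\ge1$ and $0<\sigma,\varepsilon\le1$. Fix an anchor $c$ and a function $g$ of order at most $k$. Suppose that the coefficients $\theta_{i,S}$ and the values $w(y)$ with $|y|<m$ are independent random variables with densities at most $1/\sigma$. Suppose also that all $\lambda_i(x)$ and $\omega(x)$ lie in $[1/b,b]$ almost surely. The other values of $w$ are otherwise arbitrary.*

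*Given at least $(db/\sigma\varepsilon)^K$ census records, Algorithm 1 runs in polynomial time. With probability at least $1-\varepsilon$ over the parameters and the sample,*
$$\Big|\hat\lambda_i(x)-\frac{\lambda_i(x)}{\lambda_c(\emptyset)}\Big|\le\varepsilon\ \text{ for all }i\notin x,\qquad \Big|\hat\omega(x)-\frac{\omega(x)}{\lambda_c(\emptyset)}\Big|\le\varepsilon\ \text{ whenever }p(x)\ge\varepsilon .$$

The expected stay $\sum_xu(x)$ is at most $b$, so (1) gives
$$p(x)\ge\big((d+1)b^2\big)^{-|x|-1}.\tag{6}$$
Polynomially many samples therefore give the risk of all records of any fixed length. No sparsity is assumed.

## 6 Conclusion

In a stationary Markov population, the outcome-free records generically determine the risk of the outcome, under the structural conditions above. Neither time stamps nor positive examples are needed, so leakage that is confined to the positives can be bypassed.

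The assumptions matter. The negative records must be unaltered and representative, and the recorded codes must form the state of the process. If discharge or death also depends on the record, we recover the total exit hazard and do not separate its causes. The exponent in Theorem 3 is not explicit, and we make no claim about practical sample sizes.

## Appendix: proof of theorems 1, 2, 3

Notation:

- $V=[d]-c$.
- $\chi_S(x)=(-1)^{|S\cap x|}$ is a *parity*. Each $\mathcal H_i$ is spanned by parities, namely those with $|S|\le k$ or those with $S\subseteq P_i$.
- $M=\max_i\dim\mathcal H_i$.
- $\mathcal L_0$ is $\mathcal L$ in case (a) of Theorem 1. In case (b) it is the given subspace, possibly $\mathcal L$ itself.

In both cases of Theorem 1,
$$M\le 2^d/(32d^2).\tag{7}$$
This is immediate in case (b). In case (a), Hoeffding's inequality gives $\sum_{j\le k}\binom{d-1}{j}\le2^{d-1}e^{-2\ln(4d)}$.

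We use three standard facts on semialgebraic sets (van den Dries 1998, Chap. 4). A projection does not increase dimension. A set whose projection has dimension at most $a$, with fibers of dimension at most $a'$, has dimension at most $a+a'$. A subset of $\mathbb R^n$ of dimension below $n$ has measure zero.

The plan is to compare the dimension of a family of rivals with the number of conditions that each rival imposes on $w$. This way of proving generic uniqueness is familiar from phase retrieval (Balan et al. 2006). Here a rival may differ from the truth on few records, so we group the rivals by where they differ. The first lemma is a standard form of the discrete uncertainty principle (cf. Donoho and Stark 1989).

**Lemma 1** *Let $E$ be a space spanned by parities on a cube with $N$ points. The functions in $E$ that vanish outside a set $Z$ form a space of dimension at most $|Z|\dim E/N$.*

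*Proof* The orthogonal projection onto $E$ has all diagonal entries equal to $\dim E/N$. The projection onto the subspace has diagonal entries no larger, and they vanish outside $Z$. Take its trace. □

For $\lambda,\lambda'\in\mathcal L$, say that $\lambda'$ *agrees* with $\lambda$ at a nonempty $y\subseteq V$ if
$$\lambda_i'((y-i)\cup z)\,\lambda_c(y)-\lambda_i((y-i)\cup z)\,\lambda_c'(y)=0\tag{8}$$
for all $i\in y$ and $z\in\{\emptyset,\{c\}\}$. For a family $Z$ of nonempty subsets of $V$, let $\mathcal F(\lambda,Z)$ be the linear space of all $\lambda'\in\mathcal L$ that agree with $\lambda$ at every nonempty $y\notin Z$.

**Lemma 2** *Under the assumptions of Theorem 1, almost every $\lambda\in\mathcal L_0$ satisfies*
$$\dim\mathcal F(\lambda,Z)\le1+\frac{|Z|}{2d}\quad\text{for all }Z.$$

*Proof* The coefficients of (8) are linear in $\lambda$. A minor that is nonzero at one point of $\mathcal L_0$ is nonzero almost everywhere. As there are finitely many $Z$, it suffices to prove the bound at one point $\lambda^*\in\mathcal L_0$, which need not be positive.

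Take $\lambda_c^*=1$ and $\lambda_i^*=\chi_{T_i}$ for $i\in V$. In case (a), arrange $V$ on a cycle and let $T_i$ be the $k$ successors of $i$. In case (b), let $T_i=\emptyset$.

For fixed $i$ and $z$, the left side of (8) is a function on the cube $\{y:i\in y\subseteq V\}$, which has $2^{d-2}$ points. It lies in a fixed span of at most $2M$ parities. If $\lambda'\in\mathcal F(\lambda^*,Z)$, it vanishes outside $Z$. By Lemma 1 and (7), the linear map that sends $\lambda'\in\mathcal F(\lambda^*,Z)$ to these $2(d-1)$ functions has rank at most
$$2(d-1)\frac{2M|Z|}{2^{d-2}}\le\frac{|Z|}{2d}.$$
Its kernel is $\mathcal F(\lambda^*,\emptyset)$. Take $\lambda'$ in this kernel and put $f=\lambda_c'$. We show that $f$ is constant. Then (8) gives $\lambda'=f\lambda^*$, which completes the proof.

*Case (a).* Suppose that $f$ is not constant. Let $S$ be a largest set whose parity occurs in $f$, so $1\le|S|\le k$. The windows $T_i+i$ contain on average $|S|(k+1)/(d-1)<|S|/2$ elements of $S$. Choose a window with the fewest. If its first element is in $S$, moving it one step forward does not increase the count. Hence some $i\notin S$ has $|S\cap T_i|<|S|/2$.

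By maximality of $S$, the parity $\chi_S$ still occurs in the restriction of $f$ to $\{y\ni i\}$. On that cube, $f\chi_{T_i}$ therefore contains a parity of degree $|S|+k-2|S\cap T_i|>k$. But by (8) this function equals $\lambda_i'(y-i)$, which has order at most $k$. This is a contradiction.

*Case (b).* Let $y\subsetneq V$. By (2), there are $i\in y+c$ and $j\in V\setminus y$ with $j\notin P_i$. If $i=c$, then $f(y)=f(y+j)$ directly. Otherwise (8) gives
$$f(y)=\lambda_i'(y-i)=\lambda_i'(y-i+j)=f(y+j).$$
Repeating this step shows that $f(y)=f(V)$. □

Now fix a positive $\lambda$ satisfying Lemma 2, and any $g\in\mathcal H_c$. Let $W\subseteq\mathbb R^{2^{d-1}}$ be the open set of $w$ for which $\omega>0$. Order the coordinates $w(y)$ by increasing $|y|$, breaking ties in any fixed way. For nonempty $y\subseteq V$, put
$$A=\sum_{i\in y}\lambda_i(y-i+c)\,u(y-i+c),\qquad B=\sum_{i\in y}\lambda_i(y-i)\,u(y-i),$$
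$$C=\lambda_c(y),\qquad D=g(y)+r_\lambda(y+c)-r_\lambda(y),\qquad s=w(y)+r_\lambda(y).$$
By (1),
$$u(y)=\frac Bs,\qquad u(y+c)=\frac{A+CB/s}{s+D}.\tag{9}$$
This also holds for $y=\emptyset$, with $A=0$ and $B=1$. By induction, $A$ and $B$ depend only on the $w(y')$ with $y'\subsetneq y$. Both expressions in (9) are strictly decreasing in $w(y)$.

For nonempty $y$, the rational function $DA-CB$ of $w$ is not identically zero. Indeed, when $w\equiv t\to\infty$, we have $u(x)\asymp t^{-|x|-1}$, and so $A/B\to0$. Let $W^\circ$ be the subset of $W$, of full measure, on which $DA\ne CB$ for every nonempty $y$.

Given any $(\lambda',g')\in\mathcal L\times\mathcal H_c$, define $A',B',C',D'$ by the same formulas, using $\lambda',g'$ and the true $u$. Equation (4) at $y$ becomes
$$\frac{(A's+C'B)(s+D)}{As+CB}=\frac{B'}{B}\,s+D'.\tag{10}$$
Let $Z(\lambda',g')$ be the family of nonempty $y$ at which $\lambda'$ does not agree with $\lambda$, or $D'C\ne DC'$. It does not depend on $w$.

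**Lemma 3** *Fix $(\lambda',g')$ and put $Z=Z(\lambda',g')$. The set of $w\in W^\circ$ for which $(\lambda',g')$ solves (4) has dimension at most $2^{d-1}-|Z|/d$.*

*Proof* Let $w$ belong to this set, let $y\in Z$, and put $f=C'/C$. There are two cases.

*Case I: $(A',B',D')\ne f\cdot(A,B,D)$.* We claim that (10) is not an identity in $s$. If it were, its left side would have no pole at $s=-CB/A$. Since $DA\neq CB$, the factor $s+D$ does not vanish there. Thus $A's+C'B$ vanishes there, which gives $A'=fA$. The left side is then $f(s+D)$, so $B'=fB$ and $D'=fD$. This proves the claim. After its denominator is cleared, (10) has degree at most two in $s$. The earlier coordinates therefore leave at most two values for $w(y)$.

*Case II: $(A',B',D')=f\cdot(A,B,D)$.* Then $D'C=DC'$, so $\lambda'$ does not agree with $\lambda$ at $y$. For some $z$, chosen independently of $w$, the numbers
$$e_i=(\lambda_i'-f\lambda_i)((y-i)\cup z),\qquad i\in y,$$
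are not all zero. From $A'=fA$ and $B'=fB$ we get
$$\sum_{i\in y}e_i\,u((y-i)\cup z)=0.$$
Among the indices with $e_i\ne0$, choose the one for which $y-i$ comes last. The other terms depend only on coordinates before $w(y-i)$. By the monotonicity in (9), the earlier coordinates leave at most one value for $w(y-i)$.

Partition the set into finitely many semialgebraic pieces, according to which case holds at each $y\in Z$. On one piece, each $y\in Z$ selects a fixed coordinate, indexed by $y$ or by some $y-i$. No coordinate is selected more than $d$ times, so at least $|Z|/d$ coordinates are selected. Each has finitely many possible values given the earlier coordinates. The projection that forgets the selected coordinates is thus finite-to-one on the piece, and the bound follows. □

**Proposition 2** *For almost every $w\in W$, the real solutions of (4) in $\mathcal L\times\mathcal H_c$ are exactly the multiples of $(\lambda,g)$.*

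*Proof* For a family $Z$, the pairs with $Z(\lambda',g')\subseteq Z$ form a linear space $\mathcal G(Z)$. Its projection to the first component lies in $\mathcal F(\lambda,Z)$. If $(0,g')\in\mathcal G(Z)$, then $g'$ vanishes outside $Z\cup\{\emptyset\}$. Lemmas 1 and 2 and (7) give
$$\dim\mathcal G(Z)\le1+\frac{|Z|}{2d}+\frac{|Z|+1}{16d^2}.$$
In particular, $\mathcal G(\emptyset)$ is the line through $(\lambda,g)$. For nonempty $Z$, the unit sphere of $\mathcal G(Z)$ has dimension less than $|Z|/d$.

Fix a nonempty $Z$. Consider the semialgebraic set of triples $(\lambda',g',w)$ in which $w\in W^\circ$ and $(\lambda',g')$ is a unit solution of (4) with $Z(\lambda',g')=Z$. By Lemma 3, its dimension is less than
$$|Z|/d+\big(2^{d-1}-|Z|/d\big)=2^{d-1}.$$
Its projection to $W$ has measure zero. Outside these finitely many projections, every solution for $w\in W^\circ$ lies in $\mathcal G(\emptyset)$. □

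*Proof (of Theorem 1)* First consider a rival with anchor $c$. By Proposition 2, for almost every $w$ it has $(\lambda',g')=t(\lambda,g)$. Equation (3) gives $\omega'=t\omega$ on nonempty records. The relation $\omega(\emptyset)=\omega(\{c\})-g(\emptyset)$ extends this to the empty record.

Next consider a rival with anchor $c'\ne c$. Fix its positive hazards $\lambda'$ and its increment $g'\in\mathcal H_{c'}$. For every nonempty $x\subseteq V-c'$ it must satisfy
$$\Omega_{\lambda'}(x+c')-\Omega_{\lambda'}(x)=g'(x).$$
Put $y=x+c'$. The first term is $(B'/B)(w(y)+r_\lambda(y))-r_{\lambda'}(y)$, with $B'/B>0$. Both $B'/B$ and the second term depend only on coordinates before $w(y)$. So these equations determine $2^{d-2}-1$ coordinates of $w$ from earlier ones.

The pairs $(\lambda',g')$ range over a set of dimension at most $(d+1)M$. By (7), this is less than $2^{d-2}-1$. Hence the set of $w$ that admit such a rival has measure zero. There are finitely many choices of $c'$. □

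Theorem 2 requires one simple model at which the balance equations have the largest possible rank. The next lemma supplies it.

**Lemma 4** *Let $J\ge1$ and $d\ge(J+1)(2J+3)$. Take $\omega=1$ and constant hazards $\mu_i=1+\delta i$. For all sufficiently small $\delta>0$, the only functions $e_1,\dots,e_d$ of order at most $J$ that satisfy*
$$\sum_{i\in x}e_i(x-i)\,u(x-i)=0\quad\text{for all }x\ne\emptyset\tag{11}$$
*are zero. Here $e_i$ is defined on the subsets of $[d]-i$.*

*Proof* Put $h(t)=1/(e^t-1)$. For $0\le j\le J$ and $1\le n\le d$, define
$$F_j(t)=e^{-(d+1)t}\,\frac{t^jh^{(j)}(t)}{j!},\qquad a_j(n)=\int_0^\infty(e^t-1)^nF_j(t)\,dt .$$

*Step 1. If polynomials $q_0,\dots,q_J$ of degree at most $J+1$ satisfy $\sum_jq_j(n)a_j(n)=0$ for $J+1\le n\le d$, then they all vanish.*

Write $v=e^{-t}$ and $\mathcal DF=-\frac{d}{dt}\big((1-v)F\big)$. By induction, $h^{(j)}$ equals $v(1-v)^{-j-1}$ times a nonzero polynomial in $v$ of degree at most $j$. So each $F_j$ has the form
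$$v^{d+2}(1-v)^{-J-1}\sum_{l=0}^Jt^l\pi_l(v)\tag{12}$$
with polynomials $\pi_l$ of degree at most $J$. The operator $\mathcal D$ preserves this form and raises the degree bound by at most one.

We have $(1-v)\frac d{dt}(e^t-1)^n=n(e^t-1)^n$. For functions of the form (12) and $J+1\le n\le d$, integration by parts produces no boundary terms. Therefore $\Psi=\sum_jq_j(\mathcal D)F_j$ satisfies
$$\int_0^\infty(e^t-1)^n\,\Psi(t)\,dt=0\qquad(J+1\le n\le d).\tag{13}$$

The function $\Psi$ has the form (12) with degrees at most $2J+1$. A nonzero real combination of the functions $t^le^{-\nu t}$, with $0\le l\le J$ and $0\le\nu\le2J+1$, has at most $2(J+1)^2-1$ real zeros (Pólya and Szegő 1976, Part V, Problem 75). If $\Psi\neq0$, choose a polynomial in $e^t-1$ of at most that degree with the same sign changes as $\Psi$ on $(0,\infty)$. Multiply it by $(e^t-1)^{J+1}$. The product has degree at most $d$ and a nonzero integral against $\Psi$, contrary to (13). Hence $\Psi=0$.

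Suppose that $j$ is the largest index with $q_j\ne0$. Powers of $t$ are linearly independent over the rational functions of $v$. The coefficient of $t^j$ in $\Psi$ is $q_j(\mathcal D)G/j!$, where $G=v^{d+1}h^{(j)}$. This $G$ is a rational function of $v$ with positive degree at infinity. On such functions, $\mathcal DG=v\,\partial_v((1-v)G)$ has degree exactly one higher. So the coefficient is nonzero, a contradiction.

*Step 2. If functions $Q_0,\dots,Q_J$ of order at most $J+1$ satisfy $\sum_jQ_j(x)a_j(|x|)=0$ for all $x\ne\emptyset$, then they all vanish.*

Otherwise some $Q_j(y)$ is nonzero with $|y|\le J+1$; take for $y$ a minimal monomial of a nonzero $Q_j$. Average the relation over all $x\supseteq y$ of size $n$. The average of each $Q_j$ is a polynomial $q_j(n)$ of degree at most $J+1$, and $q_j(|y|)=Q_j(y)$. This contradicts Step 1.

*Step 3. Perturbation.* For constant hazards,
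$$u(x-i)=\int_0^\infty W_x(t)\,h(\mu_it)\,dt,\qquad W_x(t)=e^{-(1+\sum_l\mu_l)t}\prod_{l\in x}(e^{\mu_lt}-1).$$
Since $t^{J+2}h^{(J+1)}(t)$ is bounded on $(0,\infty)$, Taylor's formula gives
$$h(\mu_it)=\sum_{j=0}^J(\delta i)^j\,\frac{t^jh^{(j)}(t)}{j!}+O(\delta^{J+1}/t).$$
The constants here may depend on $d$ and $J$. Put $S_j(x)=\sum_{i\in x}i^je_i(x-i)$, which has order at most $J+1$. For $x\ne\emptyset$, the integral of $W_x(t)/t$ stays bounded as $\delta\to0$. So (11) yields
$$\sum_{j=0}^J\delta^jS_j(x)\int_0^\infty W_x(t)\,\frac{t^jh^{(j)}(t)}{j!}\,dt=O(\delta^{J+1}\|e\|).$$
The integrals tend to $a_j(|x|)$. The linear map in Step 2 is injective, so nearby maps have uniformly bounded left inverses. Thus $\|\delta^jS_j\|=O(\delta^{J+1}\|e\|)$, and $\|S_j\|=O(\delta\|e\|)$ for all $j\le J$.

Finally, the map $e\mapsto(S_0,\dots,S_J)$ is injective. Write $x_ie_i(x-i)=\sum_{T\ni i}e_{i,T}\prod_{l\in T}x_l$, where $|T|\le J+1$. The coefficient of the monomial $T$ in $S_j$ is $\sum_{i\in T}i^je_{i,T}$. These equations form a Vandermonde system. Therefore $\|e\|=O(\delta\|e\|)$, and $e=0$ for small $\delta$. □

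*Proof (of Theorem 2)* With $u$ fixed, (1) is a homogeneous linear system in a rival $(\lambda',\omega')$. Consider it at the model of Lemma 4, with $J=k+1$. Put $R'=\omega'+r_{\lambda'}$. Multiply the rival's equation at $x$ by $R(x)$, and subtract the true equation multiplied by $R'(x)$. This gives (11) with
$$e_i(x-i)=R(x)\lambda_i'(x-i)-\mu_iR'(x).$$
These functions have order at most $k+1$, so they vanish. Thus $\lambda_i'(x-i)=\mu_if(x)$ for all $i\in x$, where $f=R'/R$.

By (2), every nonempty proper $x$ has some $j\notin x$ with $f(x)=f(x+j)$. Hence $f$ equals a constant $t$ on nonempty records. It follows that $\lambda'=t\lambda$, and that $\omega'=t$ on nonempty records. Since $\omega'$ has order less than $d$, also $\omega'(\emptyset)=t$.

The system therefore has a one-dimensional kernel at this model. A minor that witnesses this is a real-analytic function of the index and is not identically zero. It is nonzero almost everywhere. Wherever it is nonzero, the kernel is the line through the true model. □

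*Proof (of Theorem 3)* Put $\Lambda=db/(\sigma\varepsilon)$. The constants $K_1,K_2,\dots$, and those hidden in $O(\cdot)$, depend only on $k$.

Fix $U$. Let $\mathbf M(p)$ be the matrix formed in step 2, with $p$ in place of $\hat p$, and let $n$ be its number of columns. Its size depends only on $k$, and its entries are fixed quadratic forms in $p$. Let $\Gamma(p)$ be the sum of the squares of its minors of size $n-1$. By (1),
$$\Gamma(u)=P(\theta_U,g_U,w_U)\Big/\prod_{x\subseteq U}R(x)^{K_1},$$
where $\theta_U$ lists the coefficients of the model on $U$, and $P$ is a polynomial that depends only on $k$. Proposition 2, applied with $m$ codes, shows that $P(\cdot,g_U,\cdot)$ is not the zero polynomial, for *every* $g_U$.

The largest absolute coefficient of $P(\cdot,g_U,\cdot)$ is thus a positive continuous semialgebraic function of $g_U$. Continuous semialgebraic functions on a Euclidean space have polynomial growth (Bochnak et al. 1998, Proposition 2.6.2). Apply this to the reciprocal. Since $\|g_U\|=O(db)$, the largest coefficient is at least $\Lambda^{-K_2}$.

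We next use the inequality of Brudnyi and Ganzburg (1973). If $Q$ is a polynomial of degree at most $\Delta$ on a convex body $X\subset\mathbb R^\nu$, and $E\subseteq X$ has positive volume, then
$$\sup_X|Q|\le\big(4\nu\operatorname{vol}X/\operatorname{vol}E\big)^\Delta\sup_E|Q| .$$
Condition on the coefficients $\theta_{i,S}$ with $i\notin U$. By (5), this fixes $g_U$. The vector $(\theta_U,w_U)$ has a dimension $\nu$ that depends only on $k$. It has density at most $\sigma^{-\nu}$ and lies in a cube $X\supseteq[-1,1]^\nu$ of side $O(db)$. Applying the inequality to $E=X\cap\{|P|\le\tau\}$ gives
$$\Pr(|P|\le\tau)\le\Lambda^{K_3}\tau^{1/\Delta}.$$
There are at most $d^m$ sets $U$. Also $R\le(d+1)b$, and $p$ is $u$ divided by a number at most $b$. A union bound therefore shows that, with probability at least $1-\varepsilon/2$, we have $\Gamma(p)\ge\Lambda^{-K_4}$ for every $U$.

The true coefficient vector lies in the kernel of $\mathbf M(p)$. Hence $\Gamma(p)$ is the product of the squares of the $n-1$ largest singular values. Each of them is $O(1)$, so each is at least $\Lambda^{-K_5}$.

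For a sample of size $N$ we have $\mathbb E\|\hat p-p\|_2^2\le1/N$. If $N\ge2/(\varepsilon\eta^2)$, then $\|\hat p-p\|_\infty\le\eta$ with probability at least $1-\varepsilon/2$. On this event, $\|\mathbf M(\hat p)-\mathbf M(p)\|=O(\eta)$. The unit vector found in step 2 then has residual $O(\eta)$ under $\mathbf M(p)$. Its distance from the kernel is $O(\eta\Lambda^{K_5})$.

The true coefficient vector has norm $O(db)$, and $\theta_{c,\emptyset}\ge1/b$. So, when $\eta$ is a sufficiently small power of $1/\Lambda$, the rescaled coefficients have error at most $\eta\Lambda^{K_6}$. Each hazard is a sum of at most $d^k$ coefficients. The denominators used in step 4 are $p(x)\ge\varepsilon$ and $p(\{c\})$, which is bounded below by (6). All the errors in the statement are therefore at most $\eta\Lambda^{K_7}$. Taking $\eta=\Lambda^{-K_8}$, with $K_8$ large enough, proves the bounds.

The algorithm counts records and solves at most $d^m$ systems of constant size, so it runs in polynomial time. □
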